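\documentclass[a4paper]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\hk}{\mathsf p}
\newcommand{\bl}{\boldsymbol\lambda}

\title[Mirrors and large-$N$ orbifold equivalence]{Mirrors, products of symmetries and large-$N$ orbifold equivalence for the Yang--Mills field on the Euclidean and hyperbolic planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The product of a symmetry and its rotation by a unitary Brownian motion is a holonomy of a planar Yang--Mills field constrained to be invariant under a reflection. We replace this reflection by an arbitrary discrete group $\Gamma$ of isometries of the Euclidean or hyperbolic plane. The group acts on $\C^N$ by multiples of a fixed unitary representation in which nontrivial elements of finite order have trace zero. For loops which avoid the rotation centres and do not run along the mirrors, we prove that the constrained $\U_N$ field converges, at every coupling, to the master field of the unconstrained plane. The convergence holds for traces and for operator norms. For cocompact hyperbolic $\Gamma$, triangle and reflection groups included, the random representations obtained at zero coupling converge strongly to the regular representation. The main new tool is a bound for the spherical functions of the Grassmannian at a pair of symmetries generating a dihedral group.
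\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $R,S$ be self-adjoint symmetries of $\C^N$ and let $(U_t)_{t\ge0}$ be a Brownian motion on the unitary group $\U_N$. The process
\[
A_t=RU_tSU_t^\star
\]
encodes the Hermitian Jacobi process, that is, the angles between a fixed subspace and a randomly rotated one. When $R=S$ has trace zero, a lemma of Haagerup and Larsen (\cite{HL}) shows that $A_t$ and $U_{2t}$ have the same large-$N$ moments. Demni and Hamdi (\cite{DH}) wrote the finite-$N$ discrepancy as an integral along the bridge $B_s=V_{2(t-s)}A_s$, where $V$ is an independent copy of $U$. They asked for a reason, other than a computation, why this bridge appears.

When $R=S$, a reason is given by the method of images. Consider a planar Yang--Mills field invariant under a reflection which acts on $\C^N$ by $S$. Then $A_t$ is the holonomy of a symmetric loop enclosing an area $t$ on each side of the mirror. The bridge is the holonomy of a loop of constant area $2t$ which slides off the mirror (Section \ref{sec:bridge}). The comparison with $U_{2t}$ therefore says that the field does not feel the mirror when $N\to\infty$.

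This is the simplest instance of \emph{large-$N$ orbifold equivalence}. According to this principle from physics, constraining a gauge theory by a discrete symmetry does not change its large-$N$ limit. It was derived in perturbation theory (\cite{BJ}) and from loop equations (\cite{EK}, \cite{KUY}). Away from strong coupling, the latter derivation assumes that no symmetry is spontaneously broken.

In two dimensions, the limit of the unconstrained field is the planar master field (\cite{Xu}, \cite{AS}, \cite{Lev}). The equivalence is a theorem when the quotient is a closed orientable surface. This is due to Dahlqvist and Lemoine for the torus (\cite{DL}) and to Dahlqvist in higher genus (\cite{Dah}), after Magee had treated expected traces at zero coupling (\cite{Ma1}, \cite{Ma2}). In these works the group acts freely. We prove the equivalence for discrete groups which may contain rotations and reflections. To our knowledge it was not known for the compact quotients of such groups.

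Let $X$ be the Euclidean or the hyperbolic plane, $\Gamma$ a discrete group of isometries of $X$, and $\Sigma=X/\Gamma$. A \emph{mirror} is the axis of a reflection in $\Gamma$; the mirrors project onto the boundary of the surface $\Sigma$. A rotation centre is a \emph{cone point} of order $m$ if its stabilizer is cyclic of order $m$, and a \emph{corner} of order $m$ if its stabilizer contains reflections and has order $2m$. We triangulate $\Sigma$ so that the rotation centres are pairwise non-adjacent vertices, and lift the triangulation to $X$. Then $\Gamma$ acts freely on the faces and reverses no edge. We fix a coupling constant $\hbar>0$ and set $a_f=\hbar\cdot\mathrm{area}(f)$ for each face $f$.

Let $\rho_0:\Gamma\to\U_{N_0}$ be a representation such that
\begin{equation}\label{H}
\Tr\rho_0(\gamma)=0\quad\text{for every }\gamma\neq1\text{ of finite order}.
\end{equation}
For finitely generated $\Gamma$, Selberg's lemma provides one: the regular representation of a finite quotient by a torsion-free normal subgroup. Throughout, $N$ is a multiple of $N_0$ and $\rho=\rho_0^{\oplus N/N_0}$. An \emph{invariant field} assigns $h_e\in\U_N$ to each oriented edge of $X$, with
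\[
h_{e^{-1}}=h_e^{-1},\qquad h_{\gamma e}=\rho(\gamma)h_e\rho(\gamma)^{-1}.
\]
It is thus given by one matrix for each edge of $\Sigma$. On the mirror of a reflection $\sigma$, this matrix lies in the centralizer of the symmetry $\rho(\sigma)$. Let $dh$ be the product of the corresponding Haar probability measures, put $h_\ell=h_{e_1}\cdots h_{e_q}$ for a path $\ell=e_1\cdots e_q$, and let $\hk_a$ be the density of $U_a$. The \emph{$\Gamma$-invariant Yang--Mills measure} is the probability measure proportional to
\begin{equation}\label{YM}
\prod_{f\subset\Sigma}\hk_{a_f}(h_{\partial f})\,dh .
\end{equation}
If $\Sigma$ is not compact, the product is taken over a large finite set of faces. The law of finitely many edges does not depend on this set (Section \ref{sec:exp}). For trivial $\Gamma$ we recover the planar field: the normalized trace $\tr h_\ell$ of a loop then converges in probability to the \emph{master field} $\Phi(\ell)$ (\cite{Lev}).

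A \emph{twisted loop} is a pair $(\ell,\gamma)$, where $\gamma\in\Gamma$ and $\ell$ is a path from a vertex $v$ to $\gamma v$. We set
\[
H(\ell,\gamma)=h_\ell\rho(\gamma),\qquad W(\ell,\gamma)=\tr H(\ell,\gamma),\qquad
\tau(\ell,\gamma)=\begin{cases}\Phi(\ell)&\text{if }\gamma=1,\\0&\text{if }\gamma\ne1,\end{cases}
\]
and call $W(\ell,\gamma)$ a Wilson loop. A twisted loop is \emph{admissible} if it visits no rotation centre and has no edge lying on a mirror; it may cross the mirrors. The admissible twisted loops starting at a given vertex form, modulo backtracking, a group $\Lambda$ with product $(\ell,\gamma)(\ell',\gamma')=(\ell\cdot\gamma\ell',\gamma\gamma')$. The map $H$ is a random unitary representation of $\Lambda$. Our first main result is the following.

\begin{teo}\label{main}
Let $\Gamma$ be a discrete group of isometries of the Euclidean or hyperbolic plane, let $\hbar>0$, and assume \eqref{H}.
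\begin{enumerate}
\item For every admissible twisted loop, $\E|W(\ell,\gamma)-\tau(\ell,\gamma)|^2=O(N^{-2})$.
\item For every $P\in\C[\Lambda]$, the norm $\|H(P)\|$ converges in probability to
\[
\|P\|_\tau:=\lim_{p\to\infty}\tau\big((P^\star P)^p\big)^{1/2p}.
\]
Moreover, $\mathbb P(\|H(P)\|>\|P\|_\tau+\epsilon)=O(1/N)$ for every $\epsilon>0$.
\end{enumerate}
\end{teo}

Our second main result concerns zero coupling.

\begin{teo}\label{flat}
Let $\Gamma$ be a cocompact discrete group of isometries of the hyperbolic plane. Assume \eqref{H}, and take the triangulation fine enough for $\Lambda\to\Gamma$ to be onto. For large $N$, every limit point of the law of $H$ as $\hbar\to0$ is the law of a random representation $\varrho_N:\Gamma\to\U_N$. For any choice of these limit points, and all $\gamma\in\Gamma$ and $P\in\C[\Gamma]$,
\[
\tr\varrho_N(\gamma)\longrightarrow\mathbf 1_{\gamma=1},\qquad
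\|\varrho_N(P)\|\longrightarrow\|P\|_{C^*_{\rm red}(\Gamma)}\qquad\text{in probability}.
\]
\end{teo}

For instance, when $1/p+1/q+1/r<1$, we obtain three random symmetries tied by
\[
(S_1S_2)^p=(S_2S_3)^q=(S_3S_1)^r=I,
\]
and they converge strongly to the generators of the triangle reflection group. That \emph{some} sequence of representations of $\Gamma$ converges strongly follows from \cite{LM} by induction from a surface subgroup. Theorem \ref{flat} is about the random ones produced by the Yang--Mills measure. Strong convergence was known for unitary Brownian motions (\cite{CDK}) and for random permutation representations of surface groups (\cite{MPH}).

The proof has three ingredients. First, a representation of $\U_N$ of dimension $d$ contributes to \eqref{YM} roughly at most $d^{\chi(\Gamma)}$, where $\chi(\Gamma)\le0$ is the orbifold Euler characteristic. This requires estimates with the exact exponent at cone points and corners, valid for all highest weights. The corner estimate is the main difficulty, and it is a statement about the product $RS$ of two symmetries. Second, the loop-equation argument of \cite{EK} and \cite{KUY} holds at each order of a formal expansion of Gross--Taylor type (\cite{GT}). Third, the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (\cite{CGTH}, \cite{CGH}) turns the formal identity into a quantitative one.

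Section \ref{sec:rem} collects classical facts. Section \ref{sec:loc} contains the estimates at cone points and corners, which Section \ref{sec:exp} applies to the character expansion. Section \ref{sec:loop} deals with the loop equations. Both theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:bridge} returns to the bridge.

We write $\tr=\Tr/N$. The letters $C,c$ denote positive constants which may change from line to line and may depend on $\Gamma$, $N_0$, the triangulation and $\hbar$. We always assume $N\ge C$.

\section{Reminder: heat kernel, Schur--Weyl duality and spherical functions}\label{sec:rem}

\subsection{The heat kernel on $\U_N$}
Let $\mathcal B$ be an orthonormal basis of the Lie algebra of $\U_N$ for the product $-N\Tr(AB)$, and let $\Delta=\sum_{\xi\in\mathcal B}\xi^2$. Then
\begin{equation}\label{magic}
\sum_{\xi\in\mathcal B}\xi A\xi=-\tr(A)I,\qquad\sum_{\xi\in\mathcal B}\tr(\xi A)\tr(\xi B)=-N^{-2}\tr(AB).
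\end{equation}
A \emph{label} is a nonincreasing $\lambda\in\Z^N$. It indexes an irreducible representation $\pi_\lambda$ with character $s_\lambda$ and dimension $d_\lambda=\prod_{i<j}(1+\frac{\lambda_i-\lambda_j}{j-i})$. The label of the dual representation is $\lambda^*$. We have
\[
\hk_a=\sum_\lambda e^{-ac_\lambda/2}d_\lambda s_\lambda,\qquad
\Delta s_\lambda=-c_\lambda s_\lambda,\qquad
c_\lambda=\frac1N\sum_i\lambda_i^2+\frac1N\sum_{i<j}(\lambda_i-\lambda_j).
\]
Adding $w\in\Z$ to all the entries of $\lambda$ multiplies $s_\lambda$ by $\det^w$; we call this a \emph{shift}. The \emph{size} of $\lambda$ is $|\lambda|=\min_{w\in\Z}\sum_i|\lambda_i-w|$. If $\bar\lambda$ is the mean of the entries, then
\begin{equation}\label{lower}
c_\lambda\ge\bar\lambda^2+|\lambda|/2,\qquad d_\lambda\ge2^{\min(|\lambda|,N)/2}.
\end{equation}
Indeed, $\sum_{i<j}(\lambda_i-\lambda_j)=\frac12\sum_{i,j}|\lambda_i-\lambda_j|\ge N|\lambda|/2$, which gives the first bound. Next, $\log_2d_\lambda\ge\sum_{i<j}\min(1,(\lambda_i-\lambda_j)/N)$. This is at least $|\lambda|/2$ if $\lambda_1-\lambda_N\le N$. Otherwise the pairs $(1,j)$ and $(j,N)$ already contribute $N-1$.

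We shall also use the theorem of Guralnick, Larsen and Manack (\cite{GLM}): for every $s>0$,
\begin{equation}\label{zeta}
\lim_{N\to\infty}\sum_{\lambda\text{ modulo shifts}}d_\lambda^{-s}=1.
\end{equation}

\subsection{Schur--Weyl duality for mixed tensors}
For partitions $\mu,\nu$, let
\[
[\mu,\nu]=(\mu_1,\mu_2,\dots,0,\dots,0,\dots,-\nu_2,-\nu_1).
\]
A label of size $j$ is a shift of some $[\mu,\nu]$ with $|\mu|+|\nu|=j$, in a unique way if $j<N/2$. Hence there are at most $e^{C\sqrt j}$ such labels modulo shifts. Writing $\mathrm{ct}$ for the sum of the contents of a partition,
\begin{equation}\label{cas}
c_{[\mu,\nu]+w}=|\mu|+|\nu|+\frac2N\big(\mathrm{ct}(\mu)+\mathrm{ct}(\nu)\big)+\frac{2w}N(|\mu|-|\nu|)+w^2 .
\end{equation}
In terms of the power sums $p_j=\Tr h^j$, Koike's formula (\cite{Ko}) reads
\begin{equation}\label{koike}
s_{[\mu,\nu]}(h)=\exp\Big(-\sum_{j\ge1}j\,\partial_{p_j}\partial_{p_{-j}}\Big)\,s_\mu(p_1,p_2,\dots)\,s_\nu(p_{-1},p_{-2},\dots).
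\end{equation}
Call $g\in\U_N$ \emph{$m$-regular} if each $m$-th root of unity is an eigenvalue of multiplicity $N/m$. Then $p_j(g)=N\mathbf 1_{m|j}$. For fixed $\mu,\nu$, formula \eqref{koike} and the expansion of Schur functions in power sums give
\begin{equation}\label{stable}
s_{[\mu,\nu]}(g)=N^{(|\mu|+|\nu|)/m}\big(\kappa_m(\mu)\kappa_m(\nu)+o(1)\big),\qquad
\kappa_m(\mu):=\frac1{|\mu|!}\sum_{\sigma\in\mathcal C_m}\chi^\mu(\sigma).
\end{equation}
Here $\chi^\mu$ is the irreducible character of the symmetric group, and $\mathcal C_m$ is the possibly empty class of permutations whose cycles all have length $m$. The case $m=1$ gives $d_{[\mu,\nu]}$.

\subsection{Spherical functions of the Grassmannian}
Let $N=2n$ and let $S$ be a symmetry of trace zero. The centralizer of $S$ fixes a nonzero vector of $\pi_\lambda$ if and only if $\lambda=[\mu,\mu]$, where $\mu$ has at most $n$ rows. This vector is unique up to a scalar, so we can choose unit vectors $v_S$ with $v_{uSu^\star}=\pi_\lambda(u)v_S$.

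Let $R$ be another symmetry of trace zero. Write the eigenvalues of $RS$ as $e^{\pm i\vartheta_j}$, $1\le j\le n$, and put $x_j=\cos\vartheta_j$. The Berezin--Karpelevich formula (\cite{BK}, see also \cite{JC}) is
\begin{equation}\label{BK}
\langle v_R,v_S\rangle=d_{[\mu,\mu]}^{-1/2}\,P_\mu(x),\qquad
P_\mu(x):=\frac{\det\big(\psi_{\mu_i+n-i}(x_j)\big)}{\det\big(\psi_{n-i}(x_j)\big)},
\end{equation}
extended by continuity to coinciding $x_j$. The $\psi_k$ are the orthonormal Legendre polynomials:
\begin{equation}\label{leg}
\psi_k\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\sqrt{k+\tfrac12}\;4^{-k}\sum_{i=0}^k\binom{2i}i\binom{2k-2i}{k-i}\zeta^{k-2i}.
\end{equation}
They satisfy $\mathcal L\psi_k=\omega_k\psi_k$, where $\mathcal L=-\partial_x(1-x^2)\partial_x$ and $\omega_k=k(k+1)$.

\section{Characters at a cone point and spherical functions at a corner}\label{sec:loc}

In this section, the constants depend only on $m$. For a finitely supported $\eta:\Z\to\Z$, put
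\[
\mathcal E(\eta)=\prod_{x<y}(y-x)^{\eta(x)\eta(y)}.
\]
Thus $\mathcal E(\mathbf 1_A)$ is a Vandermonde determinant. If $A,B$ are disjoint and have the same cardinality, $\mathcal E(\mathbf 1_A-\mathbf 1_B)$ is the modulus of the Cauchy determinant $\det(\frac1{x-y})_{x\in A,y\in B}$. Since $\log\mathcal E$ is a quadratic form,
\begin{equation}\label{quad}
\prod_{j=1}^m\mathcal E(\eta_j)^m=\mathcal E(\eta_1+\dots+\eta_m)\prod_{j<j'}\mathcal E(\eta_j-\eta_{j'}).
\end{equation}

The first estimate is a unitary analogue of the Fomin--Lulov bound for symmetric groups (\cite{FL}), which was applied to Fuchsian groups in \cite{LS}.

\begin{pro}\label{cone}
If $g$ is $m$-regular, then $|s_\lambda(g)|\le N^Cd_\lambda^{1/m}$ for every label $\lambda$.
\end{pro}

\begin{proof}
Let $L=\{\lambda_i+N-i\}$ and $L_j=L\cap(j+m\Z)$, and mark by a superscript $0$ the same sets for $\lambda=0$. In the confluent Weyl formula at $g$, the columns span the functions on $\Z$ which are polynomials of degree less than $N/m$ on each residue class. This gives Littlewood's factorization (\cite{Li}): $s_\lambda(g)=0$ unless each $L_j$ has $N/m$ elements, and in that case $|s_\lambda(g)|=\prod_j\mathcal E(\mathbf 1_{L_j})/\mathcal E(\mathbf 1_{L^0_j})$. Since $d_\lambda=\mathcal E(\mathbf 1_L)/\mathcal E(\mathbf 1_{L^0})$, identity \eqref{quad} yields
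\[
\frac{|s_\lambda(g)|^m}{d_\lambda}=\prod_{0\le j<j'<m}\frac{\mathcal E(\mathbf 1_{L_{j'}}-\mathbf 1_{L_j})}{\mathcal E(\mathbf 1_{L^0_{j'}}-\mathbf 1_{L^0_j})}.
\]
With $s=(j'-j)/m$, each factor is the modulus of a ratio of two minors of order $N/m$ of the matrix
\[
\Big(\frac{\sin\pi s}{\pi(k-l+s)}\Big)_{k,l\in\Z}.
\]
This matrix is unitary, because it represents multiplication by $e^{-is(\vartheta-\pi)}$ on $L^2(0,2\pi)$. So the numerator is at most $1$. The denominator is the principal minor on consecutive indices. By Cauchy's formula and the product formula for the sine, it equals $\prod_{k\ge1}(1-s^2/k^2)^{\min(k,N/m)}$, which is at least $c/N$.
\end{proof}

Now let $R,S$ be the images of the two Coxeter generators of the dihedral group of order $2m$ in a multiple of its regular representation. Then $N=2n$, $m$ divides $n$, and $RS$ is $m$-regular. With $x=(\zeta+\zeta^{-1})/2$ and $T_m$ the Chebyshev polynomial,
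\begin{equation}\label{Q}
Q(x):=\prod_{j=1}^n(2x-2x_j)=\zeta^n\det(I-RS/\zeta)=\zeta^n(1-\zeta^{-m})^{N/m}=(2T_m(x)-2)^{n/m}.
\end{equation}
Littlewood's argument does not apply to Legendre polynomials. We replace it by a rank bound.

\begin{pro}\label{corner}
Let $\mu$ have at most $n$ rows and Frobenius coordinates $(a_1,\dots,a_r\,|\,b_1,\dots,b_r)$. Then
\[
|\langle v_R,v_S\rangle|\le\Omega(\mu)^C\,d_{[\mu,\mu]}^{-\frac12(1-\frac1m)},\qquad\Omega(\mu):=\prod_{i=1}^r(N+a_i).
\]
\end{pro}

\begin{proof}
Let $\Pi$ send a polynomial to its remainder modulo $Q$, and write $\Pi\psi_k=\sum_{l<n}K_{kl}\psi_l$. The set $\{\mu_i+n-i\}$ is obtained from $\{0,\dots,n-1\}$ by removing the $l_i=n-1-b_i$ and adding the $k_i=n+a_i$. In \eqref{BK} we may replace $\psi_k$ by $\Pi\psi_k$, so
\begin{equation}\label{giam}
P_\mu(x)=\pm\det(K_{k_il_j})_{i,j\le r}.
\end{equation}

\emph{Step 1: the matrix $((\omega_k-\omega_l)K_{kl})$ has rank at most $m$.}
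It represents the operator $\Pi\mathcal L-\mathcal L\Pi=\Pi\mathcal L(1-\Pi)$, and the range of $1-\Pi$ is the ideal $(Q)$. The zeros of $T_m-1$ are double inside $(-1,1)$ and simple at the endpoints. The operator $\mathcal L$ lowers the order of vanishing by at most two at an interior point, and by at most one at $\pm1$. Hence $\mathcal L$ maps $(Q)$ into the ideal generated by $Q/(T_m-1)$, in which $(Q)$ has codimension $m$.

\emph{Step 2: a bound for the entries.} We claim that, for $k=n+a$ and $l=n-1-b$,
\begin{equation}\label{hook}
|K_{kl}|\le(N+a)^C\Big[\binom{N+a}a\binom N{b+1}\Big]^{1/m}.
\end{equation}
Let $\mathcal O_u$ be the ellipse $|\zeta|=e^u$. For $u>0$, the function
\[
x\longmapsto\frac{Q(x)}{2\pi i}\oint_{\mathcal O_u}\frac{\psi_k(z)}{Q(z)(z-x)}\,dz
\]
equals $\psi_k-\Pi\psi_k$ inside $\mathcal O_u$ and $-\Pi\psi_k$ outside. Both are polynomials of degree at most $k$ whose coefficient on $\psi_l$ is $-K_{kl}$. If such a polynomial is bounded by $M$ on $\mathcal O_v$, its $j$-th Chebyshev coefficient is at most $2Me^{-jv}$. Only the terms with $j\ge l$ contribute to its coefficient on $\psi_l$, which is therefore at most $3(k+1)Me^{-lv}$.

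By \eqref{leg}, $|\psi_k|\le\sqrt{k+1}\,e^{ku}$ on $\mathcal O_u$. This ellipse has length at most $2\pi e^u$, and its distance to $\mathcal O_v$ is at least $|\cosh u-\cosh v|\ge(u-v)^2/2$. Using \eqref{Q}, we get for all $v\ge0$ with $v\neq u$
\[
|K_{kl}|\le\frac{C(k+1)^{3/2}e^u}{(u-v)^2}\cdot\frac{e^{au}}{(1-e^{-mu})^{N/m}}\cdot e^{(b+1)v}(1+e^{-mv})^{N/m}.
\]
Choose $e^{-mu}=\frac{a+1}{N+a+1}$ and $e^{-mv}=\frac{b+1}{N-b-1}\le1$. Then increase $v$ by at most $2/N$, so that $|u-v|\ge1/N$; this multiplies the last factor by at most $e$. Now \eqref{hook} follows from the elementary inequality $M^M/(j^j(M-j)^{M-j})\le(M+1)\binom Mj$.

\emph{Step 3: the determinant.} Put $\alpha_i=(N+a_i)^C\binom{N+a_i}{a_i}^{1/m}$ and $\beta_j=\binom N{b_j+1}^{1/m}$. By Steps 1 and 2, for $C$ large the matrix
\[
\big((\omega_{k_i}-\omega_{l_j})K_{k_il_j}/\alpha_i\beta_j\big)_{i,j\le r}
\]
has rank at most $m$ and entries of modulus at most $1$. Among its columns, choose a basis of the column space with maximal volume. By Cramer's rule, every column has coordinates of modulus at most $1$ in this basis. So the matrix is a sum of at most $m$ products of a column and a row whose entries have modulus at most $1$.

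Accordingly, $(K_{k_il_j}/\alpha_i\beta_j)$ is a sum of $m$ Cauchy matrices with rows and columns multiplied by such entries. Let $A=\{\omega_{k_i}\}$ and $B=\{\omega_{l_j}\}$. Expanding the determinant of this sum into products of minors gives
\[
|P_\mu(x)|\le m^{2r}\prod_i\alpha_i\beta_i\cdot\max\prod_{j=1}^m\mathcal E(\eta_j),\qquad\eta_j=\mathbf 1_{A_j}-\mathbf 1_{B_j}.
\]
The maximum is over the decompositions $A=\bigsqcup A_j$, $B=\bigsqcup B_j$ with $|A_j|=|B_j|$. Each $\mathcal E(\eta_j-\eta_{j'})$ is a Cauchy determinant of order at most $r$ at distinct integers. It is at most $2^r$ by Hadamard's inequality. By \eqref{quad},
\begin{equation}\label{up}
|P_\mu(x)|\le\Omega(\mu)^C\Big[\mathcal E(\mathbf 1_A-\mathbf 1_B)\prod_i\binom{N+a_i}{a_i}\binom N{b_i+1}\Big]^{1/m}.
\end{equation}

\emph{Step 4: comparison with the dimension.} Formula \eqref{giam} and Step 1 also hold for $m=1$, that is for $R=S$, where $P_\mu(x)=d_{[\mu,\mu]}^{1/2}$. Denote the corresponding matrix by $K^1$. Weyl's dimension formula for the hook $(a|b)$ gives
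\[
(\omega_k-\omega_l)|K^1_{kl}|=\sqrt{(2k+1)(2l+1)}\;\frac{(N+a)!}{a!\,b!\,(N-1-b)!}\ge\binom{N+a}a\binom N{b+1}.
\]
The rank is now one, so $d_{[\mu,\mu]}^{1/2}=\mathcal E(\mathbf 1_A-\mathbf 1_B)\prod_i(\omega_{k_i}-\omega_{l_i})|K^1_{k_il_i}|$. The bracket in \eqref{up} is thus at most $d_{[\mu,\mu]}^{1/2}$, and \eqref{BK} ends the proof.
\end{proof}

For a fixed partition, we also need the leading term.

\begin{lem}\label{cornerlim}
For fixed $\mu$ and $N\to\infty$, we have $P_\mu(x)=N^{|\mu|/m}(\kappa_m(\mu)+o(1))$.
\end{lem}

\begin{proof}
Write $(2x)^{j-1}Q=\sum_lG_{jl}\psi_l$ for $1\le j\le\mu_1$. These polynomials form a basis of the kernel of $\Pi$ in degrees less than $n+\mu_1$. The complement of $\{\mu_i+n-i\}$ in $\{0,\dots,n+\mu_1-1\}$ is $\{n-1+i-\mu'_i\}$, where $\mu'$ is the conjugate partition. By the duality between complementary minors,
\[
P_\mu(x)=(-1)^{|\mu|}\det(G_{j,\,n-1+i-\mu_i'})\big/\det(G_{j,\,n-1+i}).
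\]
By \eqref{leg}, the matrix expressing the $\psi_l$ in terms of the $\zeta^l+\zeta^{-l}$ is triangular. Its diagonal tends to $\pi^{-1/2}$, and its entries at a fixed distance from the diagonal are bounded. The elementary symmetric functions satisfy $\mathsf e_s(RS)=O(N^{s/m})$. Hence \eqref{Q} gives, for fixed $s\ge0$,
\[
G_{j,\,n-1+j-s}=\sqrt\pi(-1)^s\mathsf e_s(RS)+o(N^{s/m}),
\]
and this entry vanishes for $s<0$. Thus $P_\mu(x)=\det(\mathsf e_{\mu_i'-i+j}(RS))+o(N^{|\mu|/m})$. The last determinant is $s_\mu(RS)$, and \eqref{stable} applies.
\end{proof}

\section{The character expansion}\label{sec:exp}

We expand every heat kernel of \eqref{YM} in characters, the faces being oriented by $X$. A \emph{labelling} $\bl$ assigns a label to each face of $X$, with $\lambda_{\gamma f}=\lambda_f$ or $\lambda_f^*$ according as $\gamma$ preserves or reverses the orientation. Then $s_{\lambda_f}(h_{\partial f})$ depends only on the image of $f$ in $\Sigma$. For a function $F$ of the field, set
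\[
I_F(\bl)=\int F\prod_{f\subset\Sigma}d_{\lambda_f}s_{\lambda_f}(h_{\partial f})\,dh,\qquad|\bl|=\sum_{f\subset\Sigma}|\lambda_f|.
\]

Let $e$ be an edge not lying on a mirror, with adjacent labels $\lambda,\lambda'$. A monomial $\phi$ of degree $p$ in the entries of $h_e$ and $\bar h_e$ is a matrix coefficient of a mixed tensor power $\pi$ of dimension $N^p$. Decomposing $\pi_\lambda\otimes\pi$ and using Schur's orthogonality relations, we get
\begin{equation}\label{edge}
\int\phi(h)\,\pi_\lambda(h)_{ij}\overline{\pi_{\lambda'}(h)_{i'j'}}\,dh=\frac1{d_{\lambda'}}\sum_\alpha(A_\alpha)_{ii'}(B_\alpha)_{jj'}.
\end{equation}
Here $\alpha$ runs over the copies of $\pi_{\lambda'}$ in $\pi_\lambda\otimes\pi$, of which there are at most $N^p$. The matrices $A_\alpha,\bar B_\alpha$ are blocks of isometries, hence contractions. By Pieri's rule, the integral vanishes unless
\begin{equation}\label{near}
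\|\lambda-\lambda'\|_1\le p\qquad\text{and}\qquad N^{-p}\le d_{\lambda'}/d_\lambda\le N^p .
\end{equation}
If $p=0$, then $\lambda=\lambda'$ and there is a single term, with $A_\alpha=B_\alpha=I$.

Suppose that $\Sigma$ is not compact and that $F$ is a polynomial in finitely many edges. A face omitted from \eqref{YM} has the label $0$. All but finitely many faces of $\Sigma$ can be joined to infinity by crossing interior edges on which $F$ does not depend. By \eqref{near}, they have the label $0$ as well. This proves that the integral of $F$ does not depend on the set of faces, once this set is large enough. It also shows that only finitely many labellings contribute.

An \emph{observable of degree $q\ge2$} is a linear combination of products of admissible Wilson loops of total length at most $q$. We require its coefficients to be independent of $N$, with moduli summing to at most $2^q$. If $\Sigma$ is not compact, the loops are confined to a fixed finite set of edges of $\Sigma$.

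If $\Sigma$ is compact and $\Gamma$ preserves the orientation, put $T=\sum_{f\subset\Sigma}a_f$ and
\[
\Theta=\sum_{w\in\Z}e^{-Tw^2/2},\qquad\theta(y)=\Theta^{-1}\sum_{w\in\Z}e^{-Tw^2/2-wy}.
\]
The function $\theta$ is even and entire, and $\theta\ge1$ on $\mathbb R$. Poisson summation gives $|\theta(y)|\le e^{|y|^2/2T}$ and $\Theta\ge\sqrt{2\pi/T}$. In all other cases, put $\Theta=\theta=1$. We write
\[
Z_N(F):=\frac1\Theta\int F\prod_{f\subset\Sigma}\hk_{a_f}(h_{\partial f})\,dh=\sum_{k\ge0}b_k(F),\qquad
b_k(F):=\frac1\Theta\sum_{|\bl|=k}e^{-\sum_fa_fc_{\lambda_f}/2}I_F(\bl),
\]
so that $\E F=Z_N(F)/Z_N(1)$. Let $M_k(F)$ be defined like $b_k(F)$, with $|I_F|$ in place of $I_F$.

\begin{pro}\label{tail}
For every observable $F$ of degree $q$,
\[
M_k(F)\le N^{C(q+\sqrt k)}e^{-ck}\quad(k\le N),\qquad\sum_{k>N}M_k(F)\le N^{Cq}e^{-cN}.
\]
If $\Sigma$ is compact and $X$ is hyperbolic, the constants are uniform in $\hbar\in(0,1]$.
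\end{pro}

\begin{proof}
At the cost of a factor $N^{Cq}$, we may assume that $F$ is a monomial of degree at most $q$ in the entries of the edge matrices and their conjugates. It involves no edge lying on a mirror or ending at a rotation centre.

If $\Sigma$ is not compact, \eqref{near} shows that only labellings with $\sum_f\|\lambda_f\|_1\le Cq$ contribute. There are at most $N^{Cq}$ of them, and $|I_F|\le\prod_fd_{\lambda_f}^2\le N^{Cq}$, which suffices. So assume that $\Sigma$ is compact. Fix a face $f_0$ and write $\lambda=\lambda_{f_0}$.

An edge on the mirror of $\sigma$ occurs in exactly one face $f$ of $\Sigma$. Integrating $\pi_{\lambda_f}$ over this edge gives the projection onto $v_{\rho(\sigma)}$ if $\lambda_f=[\mu,\mu]$, and zero otherwise. In particular, the two labels on either side of a mirror are equal. So if $I_F(\bl)\ne0$, then \eqref{near} holds across every edge of $X$, with $p\le q$. Given $\lambda$, there are therefore at most $N^{Cq}$ contributing labellings. All their dimensions are within a factor $N^{Cq}$ of $d_\lambda$, and all their sizes are within $Cq$ of $|\lambda|$.

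Write each character as a sum with one index at each angle of the face, and integrate all the edges. Formula \eqref{edge} and the rank-one projections separate the indices at the two ends of each edge. We obtain a sum of at most $N^{Cq}$ terms. Each is a product of a dimension for every face, an inverse dimension for every interior edge, and a factor for every vertex of $\Sigma$. The unitary matrices $\pi_{\lambda_f}(\rho(\gamma))$, which come from the choice of lifts to $X$, are absorbed in the vertex factors. These factors are of four kinds.
\begin{itemize}
\item At an ordinary interior vertex, it is the trace of a product of contractions. Its modulus is at most $N^{Cq}d_\lambda$.
\item At an ordinary boundary vertex, it is a coefficient of a product of contractions between two unit vectors. Its modulus is at most $1$.
\item At a cone point, all the incident edges have $p=0$. Lifting the incident faces to a fundamental sector, we find $s_{\lambda_f}(\rho(\gamma))$, where $\gamma$ generates the stabilizer.
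\item At a corner, we find in the same way $\langle v_R,v_S\rangle$, where $R,S$ represent the reflections in the two sides of the sector.
\end{itemize}
By \eqref{H}, the restriction of $\rho$ to a stabilizer is a multiple of the regular representation. So Propositions \ref{cone} and \ref{corner} apply. The boundary of $\Sigma$ has as many vertices as edges, whence
\begin{equation}\label{euler}
|I_F(\bl)|\le N^{Cq}\,d_\lambda^{\chi(\Gamma)}\prod_{\text{corners }v}\Omega(\mu_v)^C,
\end{equation}
where $[\mu_v,\mu_v]$ is the label at the corner $v$ and
\[
\chi(\Gamma)=\chi(\Sigma)-\sum_{\text{cone points}}\Big(1-\frac1m\Big)-\frac12\sum_{\text{corners}}\Big(1-\frac1m\Big).
\]
By the Gauss--Bonnet formula, $\chi(\Gamma)=0$ in the Euclidean case and $\chi(\Gamma)<0$ in the hyperbolic case.

We now bound the product in \eqref{euler}. If $|\bl|=k\le N$, then $\Omega(\mu_v)\le(2N)^{\sqrt k}$, because the number $r$ of Frobenius hooks of $\mu$ satisfies $r^2\le|\mu|$. In general, Weyl's formula gives $d:=d_{[\mu,\mu]}\ge\prod_i(1+\mu_i/N)^{N/2}$, so that
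\[
\Omega(\mu)\le N^r\min(d,e^{|\mu|})^{2/N},\qquad r^2\le\min(|\mu|,2\log_2d).
\]
Hence, for any fixed $\epsilon>0$ and $N$ large, the product is at most $N^{Cq}e^{C_\epsilon\log^2N}\min(d_\lambda,e^{|\lambda|})^\epsilon$.

It remains to sum over $\lambda$. Of the heat factors we keep only that of $f_0$, and we bound it by \eqref{lower}. First sum over the shifts of $\lambda$. If $\Gamma$ preserves the orientation, then $\Theta^{-1}\sum_we^{-a_{f_0}(\bar\lambda+w)^2/2}\le C$, uniformly in $\hbar\le1$. Otherwise $\lambda^*$ is the label of a fixed image of $f_0$, so $\|\lambda-\lambda^*\|_1\le Cq$, and at most $Cq$ shifts contribute. Next, for $\epsilon$ small enough,
\[
\sum_{\substack{\lambda\text{ modulo shifts}\\|\lambda|\ge j}}e^{-a_{f_0}|\lambda|/4}\,d_\lambda^{\chi(\Gamma)}\min(d_\lambda,e^{|\lambda|})^\epsilon\le Ce^{-c\min(j,N)}.
\]
If $\chi(\Gamma)=0$, this follows by counting the labels of each size. If $\chi(\Gamma)<0$, take $\epsilon=|\chi(\Gamma)|/4$ and use \eqref{lower} and \eqref{zeta}; the heat factor is then not needed, which gives the uniformity in $\hbar$. Since $|\lambda|\ge c|\bl|-Cq$, both bounds follow.
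\end{proof}

The terms of the partition function may have either sign. The next lemma will keep it away from zero.

\begin{lem}\label{positive}
Let $\Sigma$ be compact. Then $I_1(\bl)=0$ unless all the faces of $X$ have the same label, which is self-dual if $\Gamma$ does not preserve the orientation. For fixed $\mu,\nu$, the value $I_1([\mu,\nu])$ at the constant labelling converges as $N\to\infty$. The sum of these limits over the $\mu,\nu$ of given sizes is nonnegative.
\end{lem}

\begin{proof}
The first claim is \eqref{near} with $p=0$. For $F=1$, the preceding computation is exact:
\[
I_1(\lambda)=d_\lambda^{\chi(\Sigma)}\prod_{\text{cone points}}\frac{s_\lambda(\rho(\gamma))}{d_\lambda}\prod_{\text{corners}}\langle v_R,v_S\rangle .
\]
No sign appears when $\Sigma$ is not orientable. Indeed $\pi_{[\mu,\mu]}$ is real, being a self-dual summand of multiplicity one of the real representation $\pi_\mu\otimes\bar\pi_\mu$.

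Let $\Sigma^+$ be the quotient of $X$ by the orientation-preserving subgroup of $\Gamma$, and put
\[
Y(\mu)=\kappa_1(\mu)^{\chi(\Sigma^+)}\prod_{\text{cone points of }\Sigma^+}\frac{\kappa_m(\mu)}{\kappa_1(\mu)}.
\]
If $\Sigma^+=\Sigma$, then \eqref{stable} gives $I_1([\mu,\nu])=N^{\chi(\Gamma)(|\mu|+|\nu|)}(Y(\mu)Y(\nu)+o(1))$. Otherwise $\chi(\Sigma^+)=2\chi(\Sigma)$, each cone point of $\Sigma$ lifts to two cone points, and each corner lifts to one. Lemma \ref{cornerlim} then gives $I_1([\mu,\mu])=N^{2\chi(\Gamma)|\mu|}(Y(\mu)+o(1))$. As $\chi(\Gamma)\le0$, the limits exist.

Finally, by Frobenius' counting formula, $j!\sum_{\mu\vdash j}Y(\mu)$ is the number of solutions in $S_j$ of $\prod_i[\alpha_i,\beta_i]\prod_v\sigma_v=1$. Here there is one commutator for each handle of $\Sigma^+$, and one $\sigma_v\in\mathcal C_m$ for each cone point of order $m$. This number is nonnegative.
\end{proof}

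\section{The loop equations and their formal solution}\label{sec:loop}

For indeterminates $x,y$, define
\[
\tilde\hk_a(h)=\sum_{\mu,\nu}x^{|\mu|}y^{|\nu|}e^{-ac_{[\mu,\nu]}/2}d_{[\mu,\nu]}s_{[\mu,\nu]}(h).
\]
Identities between such series are meant coefficient by coefficient, each for $N$ large enough.

\begin{lem}\label{log}
We have $\tilde\hk_a=\exp(N^2u_a)$, where $u_a$ is a series in $x,y$ without constant term. Each of its coefficients is a polynomial in the $t_j=\tr h^j$, $j\ne0$, whose own coefficients are entire functions of $N^{-2}$.
\end{lem}

\begin{proof}
Apply \eqref{koike} to $h$ and to $I$. Cauchy's identity, followed by Mehler's formula for the complex Hermite polynomials in each pair $(p_j,p_{-j})$, gives
\[
u_0=\sum_{j\ge1}\frac{x^jt_j+y^jt_{-j}-(xy)^j(1+t_jt_{-j})}{j(1-(xy)^j)}-\frac1{N^2}\sum_{j\ge1}\log(1-(xy)^j).
\]
The heat equation for $\tilde\hk_a$ is equivalent to $2\partial_au=\Delta u+N^2\sum_\xi(\xi u)^2$. By \eqref{magic}, we have $N^2\sum_\xi(\xi t_i)(\xi t_j)=-ij\,t_{i+j}$. Likewise $\Delta$ acts on polynomials in the $t_j$ as $\Delta_0+N^{-2}\Delta_1$, where $\Delta_0,\Delta_1$ do not depend on $N$ (see \cite{DHK}). They do not increase the degree defined by $\deg t_j=|j|$. So each coefficient of $u_a$ solves a finite-dimensional linear differential equation, whose source involves only coefficients of lower order. The lemma follows by induction on the order.
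\end{proof}

Attach a pair $(x_f,y_f)$ of indeterminates to one lift of each face of $\Sigma$. Extend these pairs to all the faces of $X$ by invariance, exchanging $x$ and $y$ when the orientation is reversed. Let $u_f$ be the series of Lemma \ref{log} for the face $f$. For a product $F$ of Wilson loops, admissible or not, set
\[
\tilde Z(F)=\int F\exp\Big(N^2\sum_{f\subset\Sigma}u_f(h_{\partial f})\Big)dh,\qquad\varphi(F)=\tilde Z(F)/\tilde Z(1).
\]
We extend $\tau$ to such products multiplicatively, and then linearly.

\begin{pro}\label{formal}
Each coefficient of $\varphi(F)$ is a holomorphic function of $N^{-2}$ near $0$. At $N^{-2}=0$, the series $\varphi(F)$ is a polynomial, and its value at $x_f=y_f=1$ is $\tau(F)$.
\end{pro}

\begin{proof}
By \eqref{H}, a Wilson loop of length zero is the constant $\mathbf 1_{\gamma=1}$. Let $F=W(\ell,\gamma_1)F'$, where $\ell$ begins with the edge $e$. For $\xi\in\mathcal B$, define a vector field on invariant fields by
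\[
D_\xi h_{e'}=\sum_{\gamma:\,\gamma e=e'}\rho(\gamma)\xi\rho(\gamma)^{-1}h_{e'}\qquad(e'\in\Gamma e),
\]
the other edges of $\Sigma$ being fixed. It preserves $dh$, whether or not $e$ lies on a mirror. Hence
\[
\sum_{\xi\in\mathcal B}\int D_\xi\Big[\tr\big(\xi h_\ell\rho(\gamma_1)\big)\,F'\,e^{N^2\sum_fu_f}\Big]dh=0.
\]
We expand this by \eqref{magic}. When $D_\xi$ acts on the first edge of $\ell$, we get $-F$, by \eqref{H}. Since $\Gamma$ acts freely on faces, the derivative of $\sum_{f\subset\Sigma}u_f$ unfolds into one term for each of the two faces of $X$ adjacent to $e$. For such a face, let $\partial_ef$ be its boundary read so as to begin with $e$, and express $u_f$ in terms of $t_j=\tr h_{\partial_ef}^j$. We obtain
\begin{equation}\label{SD}
\begin{aligned}
\varphi(F)={}&-\sum_{\substack{\ell=\alpha\beta,\ \alpha\ne\emptyset\\\beta\text{ begins with }\gamma e}}\varphi\big(W(\alpha,\gamma)W(\beta,\gamma_1\gamma^{-1})F'\big)\\
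&+\sum_{\ell=e\alpha(\gamma e)^{-1}\beta}\varphi\big(W(\alpha,\gamma)W(\beta,\gamma_1\gamma^{-1})F'\big)\\
&-\sum_{f\supset e}\sum_{j\ne0}j\,\varphi\Big(\frac{\partial u_f}{\partial t_j}\,W\big((\partial_ef)^j\ell,\gamma_1\big)F'\Big)+N^{-2}\varphi(F'').
\end{aligned}
\end{equation}
The first two sums also run over $\gamma\in\Gamma$. The term $F''$ is a signed sum of products, of the same total length as $F$, in which $\ell$ is merged with a loop of $F'$.

The first sum keeps the total length and increases the number of loops of positive length. The second sum decreases the total length. The third involves only coefficients of $\varphi$ of lower order in $(x_f,y_f)$. Fix an order and a bound on the total length. There are then finitely many unknowns modulo $\Gamma$; if $\Sigma$ is not compact, we work here with a fixed finite set of faces and put $u_f=0$ for the others. The unknowns satisfy a linear system with matrix $I-J_0-N^{-2}J_1$, where $J_0$ is nilpotent. Holomorphy follows by induction on the order.

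The same induction shows that \eqref{SD} without its last term has at most one solution with $\varphi(1)=1$, among the functions of finite lists of twisted loops. We exhibit this solution.

Let $\varphi_X$ be the value at $N^{-2}=0$ of the functional associated with the trivial group and the same $u_f$. It satisfies \eqref{SD} with only the terms $\gamma=1$ and without the last term. By the discussion following \eqref{near}, only labels within a bounded $\ell^1$-distance of $0$, on finitely many faces, contribute to it. So $\varphi_X(F)$ is a polynomial. Its value at $x_f=y_f=1$ is the limit of the true planar expectation, namely $\prod_i\Phi(\ell_i)$.

Extend $\varphi_X$ by zero to the lists which contain a loop with $\gamma\ne1$. If $F'$ contains such a loop, all the terms of \eqref{SD} vanish. They also vanish if $\gamma_1\ne1$, because $\gamma$ and $\gamma_1\gamma^{-1}$ cannot both be trivial. In the remaining case only $\gamma=1$ survives, and we recover the planar equation. The extension therefore solves the limiting system, and it equals $\varphi$ at $N^{-2}=0$.
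\end{proof}

\section{Proofs of the main results}\label{sec:proof}

We use the following form of the interpolation argument of \cite{CGTH}.

\begin{lem}\label{markov}
Let $p$ be a polynomial of degree at most $D$, where $D\ge1$, with values in a normed space. Suppose that $\|p(1/N)\|\le1$ for all multiples $N\ge N_1$ of $N_0$. Then $\|p(z)\|\le6$ for all complex $z$ with $|z|\le c/(D^2(N_1+D^2))$.
\end{lem}

\begin{proof}
Let $1/\eta$ be the least multiple of $N_0$ above $N_1+4N_0D^2$, and let $M$ be the supremum of $\|p\|$ on $[0,\eta]$. By Markov's inequality, $\|p^{(j)}\|\le(2D^2/\eta)^jM$ on this interval. The points $1/N$ have gaps at most $N_0\eta^2$ there, so $M\le1+M/2$. Taylor's formula at $0$ gives $\|p(z)\|\le2\exp(2D^2|z|/\eta)$.
\end{proof}

\begin{pro}\label{master}
Let $F$ be an observable of degree $q$ such that $|F|\le1$ for all $N$ and all invariant fields. Then
\[
|\E F-\tau(F)|\le Cq^CN^{-2}.
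\]
If $\Sigma$ is compact and $X$ is hyperbolic, the constants are uniform in $\hbar\in(0,1]$.
\end{pro}

\begin{proof}
\emph{Step 1: $b_k(F)$ as a function of $1/N$.} Put $L=k+q$ and let $N\ge CL^2$. In a contributing labelling of size $k$, we have $\lambda_f=[\mu_f,\nu_f]+w$, and \eqref{near} shows that $w$ is the same for all the faces of $X$. If $\Sigma$ is not compact, or if $\Gamma$ does not preserve the orientation, this forces $w=0$. Otherwise $\prod_{f\subset\Sigma}\det h_{\partial f}=1$, so $I_F$ does not depend on $w$. By \eqref{cas}, in all cases
\[
b_k(F)=\sum_{\bl}I_F(\bl)E_{\bl}(1/N).
\]
The sum is now over the families $\bl=([\mu_f,\nu_f])_f$ of size $k$, and
\[
E_{\bl}(z)=\theta\Big(z\sum_fa_f(|\mu_f|-|\nu_f|)\Big)\prod_fe^{-a_f\left[(|\mu_f|+|\nu_f|)/2+z(\mathrm{ct}(\mu_f)+\mathrm{ct}(\nu_f))\right]}.
\]
For $|z|\le L^{-2}$ we have $|E_{\bl}(z)|\le CE_{\bl}(0)$. If moreover $z$ is real, then $E_{\bl}(z)\ge cE_{\bl}(0)$.

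By \eqref{koike}, $I_F(\bl)$ is a combination of Haar integrals of products of traces, of degree at most $3L$ in the field. An edge on a mirror is the direct sum of two Haar unitary matrices of size $N/2$. The Weingarten formula (\cite{CS}) expresses these integrals through traces of elements of $\rho(\C[\Gamma])$ and Weingarten functions. The traces are constant multiples of $N$. A Weingarten function of order $p$ in dimension $M$ is rational in $M$, with a denominator dividing $\prod_{|j|<p}(M+j)^p$. Consequently
\[
I_F(\bl)=\frac{R_{\bl}(1/N)}{G(1/N)},\qquad G(z)=\prod_{j=1}^{6L}(1-j^2z^2)^{3L},
\]
where $R_{\bl}$ is a Laurent polynomial with exponents at most $CL^2$. Note that $\frac12\le|G|\le2$ for $|z|\le cL^{-2}$. Thus $b_k(F)=\beta_k(1/N)$, where $\beta_k=\beta_k^F=\sum_{\bl}R_{\bl}E_{\bl}/G$ is meromorphic.

\emph{Step 2: $\beta_k$ is even and holomorphic at $0$.} By Lemma \ref{log} and the order zero of Proposition \ref{formal}, the coefficients of $\tilde Z(1)$ are meromorphic in $N^{-2}$ near $0$. They have finite nonnegative limits: this is Lemma \ref{positive} if $\Sigma$ is compact, and $\tilde Z(1)=1$ otherwise. So they are holomorphic in $N^{-2}$, and so are the coefficients of $\tilde Z(F)=\varphi(F)\tilde Z(1)$. Now $b_k(F)$ is the sum of the coefficients of total degree $k$ of $\tilde Z(F)$, each multiplied by a factor $\theta(\mathrm{const}/N)$. This proves the claim.

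Setting $N^{-2}=0$ and all the indeterminates equal to $x$, we also obtain
\begin{equation}\label{factor}
\sum_k\beta^F_k(0)x^k=\varphi_x(F)\sum_k\beta^1_k(0)x^k,\qquad\beta_k^1(0)\ge0,\qquad\beta_0^1(0)=1,
\end{equation}
where $\varphi_x(F)$ is a polynomial in $x$ and $\varphi_1(F)=\tau(F)$.

\emph{Step 3: a bound in a disc.} Let $D_0=\lceil C(q+\sqrt k)\rceil$ and consider the vector $\big(z^{D_0}R_{\bl}(z)E_{\bl}(0)\big)_{\bl}$. By Proposition \ref{tail}, its $\ell^1$-norm is at most $Ce^{-ck}$ at the points $1/N$ with $N\ge CL^2$. So it is a polynomial, of degree at most $CL^2$. By Lemma \ref{markov}, a bound of the same form holds for $|z|\le\delta_k:=(C_1L)^{-8}$. Dividing by $z^{D_0}$ on the circle $|z|=\delta_k$ and applying the maximum principle to $\beta_k$, we get
\begin{equation}\label{disc}
|\beta_k(z)|\le\epsilon_k:=L^{C(q+\sqrt k)}e^{-ck}\qquad(|z|\le\delta_k).
\end{equation}
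In particular, the series in \eqref{factor} converge absolutely at $x=1$. Writing $Z_\infty(F)=\sum_k\beta_k^F(0)$, we have
\begin{equation}\label{limit}
Z_\infty(F)=\tau(F)Z_\infty(1),\qquad1\le Z_\infty(1)\le C.
\end{equation}

\emph{Step 4: large sizes.} For $k\le N$, we claim that
\[
|b_k(F)-\beta_k(0)|\le2\epsilon_k(N\delta_k)^{-2}.
\]
If $N\delta_k\ge1$, this is Schwarz's lemma for the even function $\beta_k$. If $N\delta_k<1$, it follows from Proposition \ref{tail}, which gives $M_k(F)\le\epsilon_k$ once the constant $C$ in \eqref{disc} is large enough. For $k>N$ we have $|\beta_k(0)|\le\epsilon_k(N\delta_k)^{-2}$, and the $b_k(F)$ are controlled by the second bound of Proposition \ref{tail}.

Choose $K=C_2q^2$, with $C_2$ so large that $\sum_{k>K}\epsilon_k\delta_k^{-2}\le1$ and that this second bound is at most $N^{-2}$ for $N\ge1/\delta_K$. Put $B=\sum_{k\le K}\beta_k$. Then
\begin{equation}\label{trunc}
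\Big|Z_N(F)-B(1/N)-\sum_{k>K}\beta_k(0)\Big|\le3N^{-2}\qquad(N\ge1/\delta_K).
\end{equation}
So $Z_N(F)\to Z_\infty(F)$. Taking $F=1$ and $q=2$, we find $Z_N(1)=Z_\infty(1)+O(N^{-2})$. By \eqref{limit}, $\E F\to\tau(F)$, and in particular $|\tau(F)|\le1$.

\emph{Step 5: small sizes.} Since \eqref{YM} is a positive measure, $|Z_N(F)|\le Z_N(1)\le C$. Hence \eqref{trunc} gives $|B(1/N)|\le C$ for $N\ge1/\delta_K$. By \eqref{disc}, $|B|\le e^{Cq^2}$ in the disc of radius $\delta_K$. So $B$ differs by at most $1$ from a Taylor polynomial of degree $Cq^2$ in the disc of radius $\delta_K/2$. Applying Lemma \ref{markov} to this polynomial, we get $|B|\le C$ in a disc of radius $cq^{-C}$. As $B$ is even,
\[
|B(1/N)-B(0)|\le Cq^CN^{-2}\qquad(N\ge Cq^C).
\]
Together with \eqref{trunc} and \eqref{limit}, this proves the proposition for $N\ge Cq^C$. For smaller $N$ it is trivial, since $|\E F-\tau(F)|\le2$.

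The coupling enters the constants only through Proposition \ref{tail} and an upper bound on the $a_f$. This gives the uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\overline{W(\ell,\gamma)}=W(\ell^{-1},\gamma^{-1})$, the first claim follows from Proposition \ref{master} applied to $W$ and to $|W|^2$. In particular, $\tau$ is a tracial state on $\C[\Lambda]$.

For the second claim we argue as in \cite{CGH}. Normalize $P$ so that the moduli of its coefficients sum to $1$. Put $Y=P^\star P$, and let $\mathfrak m$ be the distribution of $Y$ under $\tau$. The top of its support is $\|P\|_\tau^2$. Let $g$ be a polynomial of degree $r\ge1$ with $|g|\le1$ on $[-1,1]$. The moduli of its coefficients sum to at most $C^r$, so $\tr g(H(Y))$ is an observable of degree at most $C_Pr$, bounded by $1$. Therefore
\begin{equation}\label{poly}
\Big|\E\tr g(H(Y))-\int g\,d\mathfrak m\Big|\le C_P\,r^CN^{-2}.
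\end{equation}
The Chebyshev coefficients of a smooth function decay faster than any power. So the left-hand side of \eqref{poly} is $O(N^{-2})$ for every smooth $g$. Take $g\ge0$ vanishing on the support of $\mathfrak m$ and equal to $1$ beyond $(\|P\|_\tau+\epsilon)^2$. Then
\[
\mathbb P\big(\|H(P)\|>\|P\|_\tau+\epsilon\big)\le N\,\E\tr g(H(Y))=O(1/N).
\]
The lower bound follows from $\|H(P)\|^{2p}\ge\tr H(Y^p)$ and the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Fix a large $N$. By Step 4 above, the total mass of \eqref{YM} is at least $1/2$ for all $\hbar\le1$. As $a\to0$, the heat kernel $\hk_a$ is $O(a^{-N^2/2})$ everywhere, and it is exponentially small in $1/a$ outside any neighbourhood of $I$. So every limit point is carried by fields with $h_{\partial f}=I$ for all $f$. Since $X$ is simply connected, $H(\ell,\gamma)$ then depends only on $\gamma$, and it defines a representation $\varrho_N$ of $\Gamma$.

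As $\hbar\to0$, we have $\Phi(\ell)\to1$, so $\tau$ tends to the canonical trace of $\Gamma$. Proposition \ref{master} is uniform in $\hbar$. It therefore holds for $\varrho_N$ and this trace, and the proof of Theorem \ref{main} applies without change. The canonical trace is faithful on $C^*_{\rm red}(\Gamma)$, so the limiting norm is the reduced norm.
\end{proof}

\section{The unitary bridge seen in a mirror}\label{sec:bridge}

Let $\Gamma=\{1,\sigma\}$ be generated by the reflection in the horizontal axis of the Euclidean plane. Take $\hbar=1$ and $\rho(\sigma)=S$. The measure \eqref{YM} makes sense whatever the trace of $S$. Fix a vertex $o$ on the mirror and $0<s<t$.

Let $\ell$ be a simple path through the open upper half-plane, from $o$ to another vertex of the mirror, which encloses with the mirror a region of area $s$. Let $\ell'$ be a simple loop at $o$ through the same half-plane, which encloses a disjoint region of area $2(t-s)$.

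\begin{pro}
The pair $(h_{\ell'},h_{(\sigma\ell)\ell^{-1}})$ has the law of $(V_{2(t-s)},SU_sSU_s^\star)$. Hence, for $R=S$, the bridge $B_s$ has the law of the holonomy of the loop $\ell'(\sigma\ell)\ell^{-1}$, whose total area is $2t$ for every $s$.
\end{pro}

\begin{proof}
Let $k$ be the holonomy along the mirror between the ends of $\ell$, and write $h_\ell=Uk$. The mirror is a tree, so its edges can be set to $I$ by a gauge transformation of the upper half-plane which is trivial at $o$. The loops at $o$ in this half-plane therefore have their usual planar law. In particular, $U$ and $h_{\ell'}$ are independent and distributed as $U_s$ and $V_{2(t-s)}$. Since $k$ commutes with $S$,
\[
h_{(\sigma\ell)\ell^{-1}}=Sh_\ell S\,h_\ell^{-1}=SUSU^\star.\qedhere
\]
\end{proof}

The correction terms in \cite[Theorem 1.2]{DH} are built from the traces $\tr(B_s^jV_{2(t-s)}R)$. For $R=S$, these are Wilson loops twisted by $\sigma$. When $\Tr S=0$, Theorem \ref{main} says that they tend to zero, and that the limiting moments of $B_s$ depend only on the total area $2t$.

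\begin{rem}
Hypothesis \eqref{H} cannot be dropped. If $\tr S=\beta$, the formula for the first moment in \cite{DH} gives
\[
\E\tr(SU_tSU_t^\star)=e^{-t}+(1-e^{-t})\beta^2,
\]
whereas the master field of a simple loop of area $2t$ is $e^{-t}$. We do not determine the limit when \eqref{H} fails. Nor do we treat quotients of the sphere, for which the exponent in \eqref{euler} is positive.
\end{rem}

\end{document}
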